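# Globalized Robust Optimization with Symmetric Reserves: A Dichotomy for Few Deviation Magnitudes and a Characterization of Budget Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Γ-robust 0/1-problem in $n$ variables can be solved through $n+1$ nominal problems. We ask which other uncertainty models allow such a reduction. We consider uncertainty reserves that are invariant under permutations of the relative deviations, and nominal solvers that accept any linear objective.

To each reserve we assign an integer $\pi$, its pinning number. For a fixed reserve, every algorithm needs $\Omega(n^\pi)$ nominal problems, even if it is adaptive and randomized. If at most $m$ coefficients deviate and worst cases need at most $b$ different magnitudes, then $m^b(n+1)^{\pi+2b+1}$ nominal problems suffice. Hence a class of reserves with bounded $b$ admits a reduction to polynomially many nominal problems if and only if $\pi$ is bounded. For recursively enumerable classes of finite rational reserves with bounded $b$, the same condition separates polynomial time from W[1]-hardness. For finite reserves depending on both the number and the magnitude of the deviations, we determine $\pi$ up to an additive 2.

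Finally, with no bound on $b$, we characterize the rational symmetric polyhedral uncertainty sets with fixed $m$ for which $O(n)$ nominal problems suffice. They are those given by a single additive budget $\sum_i h(z_i)\le\Gamma$ with $h$ convex. All others need $\Omega(n^2)$.

**Keywords:** Globalized Robust Optimization, Budgeted Uncertainty, Oracle Complexity, Combinatorial Optimization

**Mathematics Subject Classification:** 90C17 - 90C27 - 90C60 - 68Q27

## 1 Motivation

Γ-uncertainty owes much of its popularity to a theorem of Bertsimas and Sim (2003): any solver for a nominal 0/1-problem, called $n+1$ times, also solves the robust counterpart. Globalized robust optimization (Ben-Tal et al., 2006, 2017) replaces the sharp boundary of an uncertainty set by a gradual loss of protection. It is natural to ask how much of this modelling freedom is compatible with the reuse of a nominal solver.

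Bärmann et al. (2019) express globalization through an *uncertainty reserve*, an amount subtracted from the cost of each scenario. They treat three cases. A reserve that is linear in the number of deviations leads back to Bertsimas and Sim. For a convex reserve, they give a number of nominal problems that is exponential in Γ. A reserve that is linear in the magnitude δ of the deviations makes shortest paths NP-hard when all coefficients may deviate. These results do not identify the property of a reserve that decides its tractability, and they do not cover reserves depending on Γ and δ together.

In this work, we identify that property for all symmetric reserves whose worst cases use a bounded number $b$ of magnitudes. The three cases above have $b=1$. Symmetric histogram and multi-band models (Bienstock, 2007; Büsing and D'Andreagiovanni, 2012) with a fixed number of bands are covered as well, with an arbitrary reserve on the band counts. The property is a form of concavity: once a few items of a solution are held fixed, randomizing the multiplicities of the other deviation values must not increase the expected worst-case cost. We call the number of items to be held fixed the *pinning number* $\pi$. If at most $m$ coefficients deviate, the number $Q(n)$ of nominal problems required satisfies

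$$c\,n^{\pi}\ \le\ Q(n)\ \le\ m^b(n+1)^{\pi+2b+1}.$$

The lower bound holds for large $n$, with $c>0$ depending on the reserve. The upper bound holds for all $n\ge m$.

We then ask when the *linear* overhead of Bertsimas and Sim is possible. For rational symmetric polytopes with fixed $m$, and any $b$, it is possible exactly when the polytope is described by one additive budget. Thus the form of their model is forced by the number of nominal problems it needs.

Earlier results concern particular models. Poss (2018) solves problems with a fixed number $s$ of knapsack constraints on the deviations through $O(n^s)$ nominal problems. Adelhütte and Liers (2023) treat nonlinear Γ-counterparts, and Elbassioni (2019) gives approximate black-box reductions. Buchheim (2020) shows that general discrete, polytopal and ellipsoidal uncertainty admit no oracle-polynomial algorithms. In contrast, our bounds apply to each individual reserve.

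Several of our tools are familiar. Guessing thresholds goes back to Bertsimas and Sim (2003) and is used for ordered norms by Chakrabarty and Swamy (2019). Pinning is a localized version of concave extensibility (Murota, 2003). Hiding one good solution from an oracle is a standard technique, and our hardness proof uses the codes of Reed and Solomon (1960).

Section 2 introduces the model and the pinning number. Section 3 proves the two bounds and the dichotomy. Section 4 makes the criterion explicit for reserves depending on Γ and δ. Section 5 characterizes budget sets, and Section 6 concludes.

## 2 The Concept of Symmetric Uncertainty Reserves

Let $\emptyset\ne X\subseteq\{0,1\}^n$, and identify each $x$ with its support. A scenario has costs $\underline c_i+z_i\hat c_i$, where $\hat c\ge0$ and $z\ge 0$.

A *pattern* is a vector $w_1\ge\dots\ge w_m\ge0$, padded with zeros when needed. A *symmetric reserve* is a lower semicontinuous function $f\colon W\to\mathbb R$ on a nonempty compact set $W$ of patterns. It is *finite* if $W$ is finite, and *rational* if all its data are rational. For $n\ge m$, the scenarios $z$ are the permutations of the patterns, and each has the reserve of its pattern. The case $f=0$ is strict robustness.

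For a finite multiset $V$ of non-negative numbers, let $V_{(k)}$ be its $k$-th largest entry, or $0$ if $k>|V|$. Put

$$F(V):=\max_{w\in W}\Big\{\sum_k w_kV_{(k)}-f(w)\Big\}.$$

The globalized robust counterpart is

$$\min_{x\in X}\ \operatorname{grob}(x):=\underline c^Tx+F(V(x)),\qquad V(x):=\{\hat c_i: x_i=1\}.\tag{1}$$

By the rearrangement inequality, $F(V)$ is also the maximum over all patterns and all injective assignments of the entries of $V$ to ranks. So $F$ is convex and non-decreasing in the entries, and adding an entry never decreases it.

We say that the reserve has *$b$ magnitudes* if every $V$ has a maximizing pattern with at most $b$ distinct positive entries.

### 2.1 The Pinning Number

We write $P+U$ for the union of multisets and $\varphi(U):=\sum_{u\in U}\varphi(u)$.

**Definition 2.1.** A sub-multiset $P\subseteq V$ *pins* $V$ if there is a real function $\varphi$ on the values occurring in $V-P$ such that

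$$F(P+U)-\varphi(U)\ \le\ F(V)-\varphi(V-P)\tag{2}$$

for every finite multiset $U$ of these values. The *pinning number* $\pi$ of the reserve is the least integer such that every $V$ is pinned by at most $\pi$ of its entries.

The $m$ largest entries always pin $V$, with $\varphi=0$, so $\pi\le m$. Strict Γ-robustness has $\pi=0$, with $\varphi(u)=[u-V_{(\Gamma)}]^+$. The following lemma gives the link to concavity.

**Lemma 2.2.** *$P$ fails to pin $V$ if and only if there is a random multiset $V'\supseteq P$ with finitely many outcomes, with the same expected multiplicities as $V$, and with $\mathbb E F(V')>F(V)$.*

*Proof.* For such a $V'$, the multiset $V'-P$ uses only values of $V-P$. Taking expectations shows that (2) cannot hold.

Conversely, suppose there is no such $V'$. Regard $F(P+U)$ as a bounded function of the multiplicity vector of $U$. Its concave envelope on the non-negative orthant equals $F(V)$ at the multiplicity vector of $V-P$. This vector is an interior point of the orthant, so the envelope has a supergradient $\varphi$ there. This gives (2). □

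### 2.2 Counting Nominal Problems

A *nominal problem* is the minimization of a linear function over $X$. Coefficients of any sign are allowed, so variables can be fixed by large coefficients. An algorithm knows $f$, $\underline c$ and $\hat c$, but accesses $X$ only through an oracle that returns some minimizer of a nominal problem.

Let $Q(n)$ be the least worst-case number of calls with which a randomized adaptive algorithm solves every instance of (1) with probability at least $1/2$. Asymptotic statements refer to a fixed reserve and $n\to\infty$. All our upper bounds are attained deterministically and non-adaptively. Adding unused variables shows that $Q$ is non-decreasing.

**Lemma 2.3.** *Let $X_0,H\subseteq\{0,1\}^n$ be nonempty, and suppose that every member of $H$ has a smaller value of $\operatorname{grob}$ than every member of $X_0$. Let $\eta\ge1/|H|$. Suppose that for each $\ell\in\mathbb R^n$, at most a fraction $\eta$ of the $x\in H$ satisfy $\ell^Tx<\min_{x'\in X_0}\ell^Tx'$. Then $Q(n)\ge 1/(2\eta)-1$.*

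*Proof.* Take $X=X_0\cup\{x^*\}$ with $x^*$ uniform in $H$. The oracle returns a fixed minimizer over $X_0$ unless $x^*$ is strictly better.

Fix the random choices of an algorithm making $q$ calls, and follow the run in which all answers come from $X_0$. The algorithm succeeds only if $x^*$ changes one of these answers or is the output of this run. This has probability at most $(q+1)\eta$. □

## 3 Uncertainty Reserves with Few Magnitudes

### 3.1 A Decomposition into Nominal Problems

Assume that the reserve has $b$ magnitudes and that $\hat c_1\ge\dots\ge\hat c_n$. A *frame* consists of:

- an index set $P$ with $|P|\le\pi$;
- pairwise disjoint sets $I_0,I_1,\dots,I_q$ with $q\le b$, each an interval of indices with $P$ removed, where the interval of $I_0$ is empty or ends at $n$;
- integers $1\le n_j\le\min\{m,|I_j|\}$ for $j=1,\dots,q$.

There are at most $m^b(n+1)^{\pi+2b+1}$ frames. The *face* of a frame consists of all $S$ with $P\subseteq S\subseteq P\cup I_0\cup\dots\cup I_q$. Its *class* consists of the members of the face with $|S\cap I_j|=n_j$ for all $j\ge1$.

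We look for a function

$$a(S):=\mu_0+\sum_{j=1}^q\ \sum_{i\in S\cap I_j}(\delta_j\hat c_i+\mu_j)$$

that bounds $F(V(S))$ from above on the face and equals it on the class.

A *rounding* $(u_i)_{i\in S}$ of a member $S$ of the face is defined as follows. For $i\in P$, we have $u_i=\hat c_i$. For $i\in I_0$, the value $u_i$ is the largest deviation in $I_0$. For $i\in I_j$ with $j\ge1$, it is the largest or the smallest deviation in $I_j$.

The *frame program* has the variables $\mu_0,\delta_j,\mu_j$. It minimizes the average of $a$ over the class, subject to

$$F(\{u_i:i\in S\})\le\mu_0+\sum_{j=1}^q\ \sum_{i\in S\cap I_j}(\delta_ju_i+\mu_j)\quad\text{for all roundings.}\tag{3}$$

A constraint depends only on $2q+1$ multiplicities. So this is a linear program with at most $(n+1)^{2b+1}$ constraints. It is feasible, because $\mu_0$ may be large.

**Lemma 3.1.** *Every feasible solution of the frame program satisfies $a(S)\ge F(V(S))$ on the whole face. In particular, the program has an optimal solution.*

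*Proof.* The left-hand side of (3) minus its right-hand side is convex in each $u_i$, and non-decreasing in $u_i$ for $i\in I_0$. Starting from $u_i=\hat c_i$, we can therefore move the entries one at a time to a rounding without decreasing this difference. □

The next lemma is the key step. Pinning bounds $F$ from above, a worst-case pattern bounds it from below, and the two bounds are forced to have the same slopes.

**Lemma 3.2.** *Every $S\subseteq\{1,\dots,n\}$ lies in the class of a frame for which all optimal solutions of the frame program satisfy $a(S)=F(V(S))$.*

*Proof.* Let $V=V(S)$. Choose $P\subseteq S$ with $|P|\le\pi$ such that $V(P)$ pins $V$, with function $\varphi$. Choose a maximizing pattern with at most $b$ distinct positive entries, and assign its entries to $S$ in index order.

Let $S_0$ consist of the members of $S\setminus P$ that receive $0$. Group the other members of $S\setminus P$ into $S_1,\dots,S_q$ according to the magnitudes $\delta_1,\dots,\delta_q$ they receive. For $j\ge1$, put $I_j:=[\min S_j,\max S_j]\setminus P$ and $n_j:=|S_j|$. Put $I_0:=[\min S_0,n]\setminus P$, or $I_0:=\emptyset$ if $S_0=\emptyset$. This is a frame whose class contains $S$.

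Let $i,i'\in S_j$ with $j\ge1$, and replace the entry $\hat c_i$ of $V$ by another copy of $\hat c_{i'}$. Keeping the pattern and the assignment shows that the new value of $F$ is at least $F(V)+\delta_j(\hat c_{i'}-\hat c_i)$. By (2),

$$\varphi(\hat c_{i'})-\varphi(\hat c_i)\ge\delta_j(\hat c_{i'}-\hat c_i).$$

Exchanging $i$ and $i'$ gives equality. Hence $\varphi(\hat c_i)=\delta_j\hat c_i+\mu_j$ on $S_j$ for some $\mu_j$.

For $i\in S_0$, neither deleting nor duplicating $\hat c_i$ decreases $F$. So (2) gives $\varphi(\hat c_i)=0$.

Set $\mu_0:=F(V)-\varphi(V-V(P))$. Outside $P$, a rounding uses only deviations of the first or last members of the groups. Hence every constraint (3) is an instance of (2), and our solution is feasible.

Now let $S'$ be in the class. Give the ranks of $S_j$ to $S'\cap I_j$ for $j\ge1$, and keep the ranks of $P$. This yields

$$F(V(S'))\ge F(V)+\sum_{j=1}^q\delta_j\Big(\sum_{i\in S'\cap I_j}\hat c_i-\sum_{i\in S_j}\hat c_i\Big)=a(S').$$

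By Lemma 3.1, our solution is exact on the whole class. An optimal solution is also an upper bound on the class and has no larger average, so it is exact there too. □

**Theorem 3.3.** *For a symmetric reserve with $b$ magnitudes and all $n\ge m$, Problem (1) can be solved by at most $m^b(n+1)^{\pi+2b+1}$ nominal problems. Each of their objectives is found by at most $(n+1)^{2b+1}$ evaluations of $F$ and one linear program in at most $2b+1$ variables.*

*Proof.* For each frame, solve the frame program and minimize $\underline c^Tx+a(x)$ over the members of $X$ in the face. Return the solution found that has the least value of $\operatorname{grob}$.

Let $x^*$ be optimal for (1), and let $x'$ be the solution found for the frame that Lemma 3.2 associates with $x^*$. Then

$$\operatorname{grob}(x')\le\underline c^Tx'+a(x')\le\underline c^Tx^*+a(x^*)=\operatorname{grob}(x^*).\qquad□$$

### 3.2 A Lower Bound for Every Reserve

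This subsection makes no assumption on the magnitudes. We use items of types $0,\dots,p$, where items of one type have the same nominal cost and deviation. Then $\operatorname{grob}$ is a function $G(y)$ of the vector $y$ counting the chosen items of each type.

**Lemma 3.4.** *Let $1\le k\le\pi$. There are types with non-negative rational data, a positive integer vector $\bar y$ with $\|\bar y\|_1\ge k$, and a finite set $\mathcal Y\subseteq\mathbb Z_+^{p+1}$ such that:*

1. *$G(y)>G(\bar y)$ for all $y\in\mathcal Y$;*
2. *$\bar y\in\operatorname{conv}\{y\in\mathcal Y:y\ge r\}$ for every integer vector $0\le r\le\bar y$ with $\|r\|_1<k$.*

*Proof.* Choose $V$ that is not pinned by fewer than $k$ entries. For each $P\subseteq V$ with $|P|<k$, take a random multiset $V^P$ from Lemma 2.2. Only finitely many strict inequalities are involved, so we may perturb the distinct values of $V$ to be rational. Choose a rational $\varepsilon>0$ with $\mathbb EF(V^P)\ge F(V)+\varepsilon$ for all these $P$.

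Types $1,\dots,p$ have the distinct values of $V$ as deviations and nominal cost $0$. Type $0$ has deviation $0$ and nominal cost $\varepsilon$. Put

$$D^P:=\big\lfloor (F(V)-F(V^P))/\varepsilon\big\rfloor+1.$$

Then $\varepsilon D^P+F(V^P)>F(V)$ in every outcome, and $\mathbb ED^P\le0$. Adding a bounded non-negative integer random variable to $D^P$, we obtain $\mathbb ED^P=0$ and keep the strict inequality. Choose an integer $t$ such that $t+D^P\ge k$ for all $P$ and all outcomes.

Let $\bar y$ consist of $t$ and the multiplicities of $V$. Let $\mathcal Y$ consist of all outcomes, for all $P$, of the vector formed by $t+D^P$ and the multiplicities of $V^P$. Property 1 is immediate.

For Property 2, let $P$ have the multiplicities $r_1,\dots,r_p$. The corresponding random vector has mean $\bar y$ and is always at least $r$. □

Let $K$ be the largest entry of a vector in $\mathcal Y\cup\{\bar y\}$, let $M:=\|\bar y\|_1$, and let $N\ge K$. Create $M$ groups of $N$ items each, of which $\bar y_t$ groups consist of items of type $t$.

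Let $X_0$ contain all sets whose count vector lies in $\mathcal Y$. A *transversal* takes one item from each group, so its count vector is $\bar y$. For a cost vector $\ell$, let $C(\ell)$ contain the $K$ cheapest items of each type, with ties broken by index.

**Lemma 3.5.** *If a transversal $x$ satisfies $\ell^Tx<\min_{x'\in X_0}\ell^Tx'$, then it contains at least $k$ items of $C(\ell)$.*

*Proof.* Let $r$ be the count vector of $x\cap C(\ell)$, and suppose that $\|r\|_1<k$. Let $\tau_t$ be the cost of the $K$-th cheapest item of type $t$.

Given $y\in\mathcal Y$ with $y\ge r$, modify $x$ type by type. If $y_t<\bar y_t$, delete $\bar y_t-y_t$ items outside $C(\ell)$. If $y_t>\bar y_t$, add $y_t-\bar y_t$ unused items of $C(\ell)$. Enough items are available, since $r_t\le y_t\le K$ and $r_t\le\bar y_t$.

The result lies in $X_0$ and costs at most $\ell^Tx+\tau^T(y-\bar y)$. By Property 2, some such $y$ has $\tau^T(y-\bar y)\le0$. This is a contradiction. □

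**Theorem 3.6.** *Every symmetric reserve satisfies $Q(n)=\Omega(n^\pi)$.*

*Proof.* We may assume $\pi\ge1$. Take $k=\pi$, and let $H$ be the set of transversals. A uniform transversal contains $k$ given items with probability at most $N^{-k}$. By Property 1 and Lemma 3.5, we can apply Lemma 2.3 with $\eta=\binom{K(p+1)}{k}N^{-k}$. Here $K$, $p$ and $M$ do not depend on $N$, and $n=MN$. □

### 3.3 The Dichotomy

Lemma 3.5 also gives hardness for a problem whose feasible set is fully described in the input.

**Theorem 3.7.** *Fix $b$, and let $\mathcal F$ be a class of symmetric reserves with $b$ magnitudes.*

1. *One polynomial in $n$ bounds $Q(n)$ for all reserves in $\mathcal F$ if and only if their pinning numbers are bounded.*

*Suppose moreover that $\mathcal F$ is recursively enumerable and consists of finite rational reserves, which are given as lists in the input.*

2. *If the pinning numbers are bounded, then (1) is solvable in polynomial time for every 0/1-problem that is solvable in polynomial time for all rational linear objectives.*
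3. *There is one such 0/1-problem $\Pi$, independent of $\mathcal F$, for which (1) is W[1]-hard, parameterized by the encoding length of the reserve, whenever the pinning numbers are unbounded.*

*Proof.* Parts 1 and 2 follow from Theorems 3.3 and 3.6, since $m\le n$.

An instance of $\Pi$ consists of data $k,\bar y,\mathcal Y$ with $M\ge k$ and Property 2, a prime $N\ge\max\{K,M\}$, and a graph on the vertex set $\mathbb F_N$. It is padded to length at least $(K(p+2))^k$. With this padding, Property 2 can be checked in polynomial time by linear programming.

Number the groups by $0,\dots,M-1$ and the items of each group by $\mathbb F_N$. For each ordered $k$-clique $(g_0,\dots,g_{k-1})$, form the transversal that takes item $\sum_i g_ij^i$ from group $j$. The feasible set consists of $X_0$ and these transversals.

A linear function $\ell$ is minimized over $X_0$ by sorting each type and trying each $y\in\mathcal Y$. The proof of Lemma 3.5 uses only Property 2, so a better transversal contains $k$ items of $C(\ell)$ from distinct groups. These items determine $g_0,\dots,g_{k-1}$ by interpolation. We try all of the at most $(K(p+1))^k$ choices and test each for being a clique. Hence $\Pi$ is solvable in polynomial time.

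We reduce from $k$-Clique with $k\ge2$, which is W[1]-hard (Downey and Fellows, 1995). Search through the reserves in $\mathcal F$ and all rational data until the conclusions of Lemma 3.4 hold. The search terminates, and its duration depends only on $k$. Add isolated vertices to the graph until their total number is a prime $N\ge\max\{K,M,m\}$, and form the instance of $\Pi$. By Property 1, the optimal value of (1) is at most $G(\bar y)$ if and only if the graph has a $k$-clique. □

## 4 Uncertainty Reserves Depending on Γ and δ

Let $W$ be a finite set of patterns $(\Gamma,\delta)$, each consisting of Γ entries equal to $\delta>0$. We write the zero pattern as $(0,\delta)$ for any δ. The reserve $f(\Gamma,\delta)$ is arbitrary, and $b=1$.

Consider the cone $\mathcal C:=\{v\in\mathbb R^m:v_1\ge\dots\ge v_m\ge0\}$. The *cell* of a pattern is the polyhedron of all $v\in\mathcal C$ at which it is maximizing. Two patterns are *adjacent* if their cells are full-dimensional and share a facet. Such a facet meets the interior of $\mathcal C$. The full-dimensional cells cover $\mathcal C$, and each is cut out of $\mathcal C$ by the comparisons with its adjacent patterns.

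A *jump* is a pair of adjacent patterns that differ in more than one coordinate. Let $\kappa$ be the largest Γ occurring in a jump, and let $\kappa:=1$ if there is no jump. For a rational reserve, $\kappa$ can be computed in polynomial time by linear programming.

**Lemma 4.1.** *We have $\pi\ge\kappa-2$.*

*Proof.* We may assume that some pattern $w=(\kappa,\delta)$ occurs in a jump.

*Case 1: $w$ is adjacent to some $w'=(\Gamma',\delta')$ with $\Gamma'\ge1$ and $\delta'\ne\delta$.* Take $v$ on the common facet and in the interior of $\mathcal C$, and let $V$ consist of its entries. The ranks $1,\dots,\kappa$ split into at most two ranges on which $w$ and $w'$ are constant and different.

If $|P|<\kappa-2$, one range contains two ranks $i,j$ whose entries are outside $P$. Form $V^+$ by replacing $v_i$ with $v_j$, and $V^-$ by replacing $v_j$ with $v_i$. Using the better of $w$ and $w'$ for each, we get

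$$F(V^+)+F(V^-)\ge2F(V)+|w_i-w'_i|\,|v_i-v_j|>2F(V).$$

By Lemma 2.2, $P$ does not pin $V$.

*Case 2: all patterns adjacent to $w$ have the form $(\Gamma,\delta)$.* Write $f_\Gamma:=f(\Gamma,\delta)$. Consider vectors $v\in\mathcal C$ that vanish beyond rank $\kappa$. They satisfy the comparisons with adjacent $\Gamma>\kappa$ automatically. So such a $v$ lies in the cell of $w$ if and only if

$$\frac{v_{\Gamma+1}+\dots+v_\kappa}{\kappa-\Gamma}\ \ge\ \sigma_\Gamma:=\frac{f_\kappa-f_\Gamma}{\delta(\kappa-\Gamma)}\tag{4}$$

for all adjacent $\Gamma<\kappa$. All these $\sigma_\Gamma$ are positive. Let $\beta$ be their maximum, and let Γ be the largest index attaining it.

If $\Gamma=\kappa-1$, then $v_\kappa\ge\beta$ makes all other inequalities (4) strict in the interior of $\mathcal C$. Then $w$ would occur in no jump. Hence $g:=\kappa-\Gamma\ge2$.

For small $\varepsilon>0$, let $\Phi(y)$ be the value of $F$ at $y$ copies of $\beta+\varepsilon$. Let $v$ have $\kappa-1$ entries $\beta+\varepsilon$, then one entry $\beta-(g-1)\varepsilon$, and then zeros. This vector satisfies all inequalities (4), with equality for Γ. So both $w$ and $(\Gamma,\delta)$ are maximizing at $v$, which gives

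$$\Phi(\kappa-1)\le F(v)\le\Phi(\Gamma)\le\Phi(\kappa-2),\qquad \Phi(\kappa)\ge F(v)+\delta g\varepsilon.$$

Thus $\Phi(\kappa-2)+\Phi(\kappa)>2\Phi(\kappa-1)$. By Lemma 2.2, no proper sub-multiset pins $\kappa-1$ copies of $\beta+\varepsilon$. □

**Lemma 4.2.** *We have $\pi\le\kappa$.*

*Proof.* Let $|V|>\kappa$. We show that the $\kappa$ largest entries, the *head*, pin $V$. Every multiset $P+U$ in (2) then has the same head as $V$. Let $v\in\mathcal C$ list the $m$ largest entries of $V$, and choose $(\Gamma,\delta)$ whose cell is full-dimensional and contains $v$.

By the definition of $\kappa$, two adjacent patterns either both have at most $\kappa$ positive entries, or they are $(k,\delta')$ and $(k+1,\delta')$ with $k\ge\kappa$. If $\Gamma<\kappa$, both membership in the cell and the value of the pattern depend only on the head. So $\varphi=0$ works.

Now let $\Gamma\ge\kappa$. Take a maximal interval $[A,B]\ni\Gamma$ with $A\ge\kappa$ such that $(k-1,\delta)$ and $(k,\delta)$ are adjacent for $A<k\le B$. Write $f_k:=f(k,\delta)$. Put $\Delta_k:=f_k-f_{k-1}>0$ for $A<k\le B$, as well as $\Delta_A:=0$ and $\Delta_{B+1}:=\infty$. The cell of $(k,\delta)$ consists of the $u\in\mathcal C$ with

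$$\delta u_k\ge\Delta_k,\qquad\delta u_{k+1}\le\Delta_{k+1},\tag{5}$$

subject, for $k=A$ only, to further conditions on the head.

The sequence $\Delta_k$ is non-decreasing. Indeed, for $A<k<B$, the vector with $k+1$ entries $\Delta_{k+1}/\delta$ lies in cell $k+1$. Pattern $k$ ties there, so the vector also lies in cell $k$. This gives $\Delta_{k+1}\ge\Delta_k$.

The head of $v$ satisfies the conditions of cell $A$. This is clear if $\Gamma=A$. Otherwise $\delta v_A\ge\Delta_\Gamma\ge\Delta_{A+1}$, so $(v_1,\dots,v_A,\Delta_{A+1}/\delta,0,\dots)$ lies in cell $A+1$. Pattern $A$ ties there, so this vector lies in cell $A$ as well.

Every $u\in\mathcal C$ satisfies (5) for some $k\in[A,B]$. Hence every multiset $V'$ with the head of $V$ has a maximizing pattern $(k,\delta)$ with $k\in[A,B]$.

Put $\theta:=\max\{\delta V_{(\Gamma+1)},\Delta_\Gamma\}$. Then $0\le\theta\le\min\{\delta V_{(\Gamma)},\Delta_{\Gamma+1}\}$, and

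$$F(V')\le\max_{k\in[A,B]}\{k\theta-f_k\}+\sum_{u\in V'}[\delta u-\theta]^+=\Gamma\theta-f_\Gamma+\sum_{u\in V'}[\delta u-\theta]^+.$$

Equality holds for $V'=V$. So $\varphi(u)=[\delta u-\theta]^+$ satisfies (2). □

Combining the two lemmas with Section 3 gives the following result.

**Theorem 4.3.** *Every finite reserve $f(\Gamma,\delta)$ satisfies $\kappa-2\le\pi\le\kappa$. Hence $Q(n)=\Omega(n^{\kappa-2})$ and $Q(n)\le m(n+1)^{\kappa+3}$. For classes of such reserves, Theorem 3.7 holds with $\kappa$ in place of the pinning number.*

This explains the two regimes of Bärmann et al. (2019). Suppose first that δ is fixed and $f$ is convex on an integer interval. In the interior of $\mathcal C$, the sequence $\delta(v_1+\dots+v_k)-f_k$ is strictly concave, so there are no jumps. The number of nominal problems is therefore polynomial in both $n$ and Γ.

Suppose instead that $\Gamma\ge2$ is fixed and $f=\lambda\delta$, with $\lambda>0$ and δ in a non-degenerate compact interval. Only the two end points of the interval matter. They form a jump along $v_1+\dots+v_\Gamma=\lambda$, so $\kappa=\Gamma$. The exponent of $Q(n)$ is thus $\Gamma\pm O(1)$.

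## 5 Uncertainty Sets with Linearly Many Nominal Problems

We now allow any number of magnitudes and consider finite rational reserves.

### 5.1 A Lower Bound from Linking Constraints

Let $M\ge m$, and let $v\in\mathbb Q^M$ be strictly positive. Let $Z\subseteq\mathbb R^M$ be the set of scenarios attaining $F(v)$, and let $J$ be the set of coordinates that are not constant on $Z$. Define

$$\nu(v):=|J|-\dim\operatorname{aff}Z.$$

This is the number of independent equations that link the varying coordinates of the worst-case scenarios.

**Lemma 5.1.** *For every finite rational symmetric reserve and every such $v$, we have $Q(n)=\Omega(n^{\nu(v)})$.*

*Proof.* Assume $\nu(v)\ge1$. Let $L\subseteq\mathbb R^J$ be the space orthogonal to all differences of members of $Z$. It is rational, has dimension $\nu(v)$ and contains no unit vector. Let $\bar z$ be the average of $Z$. For small $u$ supported on $J$,

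$$F(v+u)=F(v)+\max_{z\in Z}z^Tu\ \ge\ F(v)+\bar z^Tu,$$

with equality exactly for $u\in L$.

For each $i\in J$, create a group of items $t=-N,\dots,N$ with deviations $v_i+\varepsilon t$ and nominal costs $\bar z_i\varepsilon(N-t)$. Here $\varepsilon N$ is small. For each $i\notin J$, create a group with a single item of deviation $v_i$.

Let $H$ contain the transversals whose index vector lies in $L$, and let $X_0$ contain all other transversals. The members of $H$ share one value of $\operatorname{grob}$, and all members of $X_0$ have larger values. Moreover, $|H|=\Omega(N^{\nu(v)})$.

Changing one item of a member of $H$ gives a member of $X_0$. So a member of $H$ that beats $X_0$ for a linear objective takes the unique cheapest item of every group. There is at most one such member, and Lemma 2.3 applies with $\eta=1/|H|$. □

**Remark 5.2.** The exponent in Theorem 3.3 must grow linearly with $b$. Take $f=0$ and the single pattern $(b,b,b-1,b-1,\dots,1,1)$. It has $\pi=0$, with $\varphi(u)=\sum_{j=1}^b[u-V_{(2j)}]^+$. Let $v\in\mathbb Q^{2b+1}$ be positive and strictly decreasing, except that $v_{2j}=v_{2j+1}$ for all $j$. Then $\nu(v)=b$, so $Q(n)=\Omega(n^b)$.

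### 5.2 A Characterization of Additive Budgets

Let $f=0$, and let $W$ be finite, rational and contain a non-zero pattern. For $k\ge m$, let $U_k\subseteq\mathbb R^k_+$ consist of the vectors that lie below a convex combination of scenarios. This is the effective uncertainty set: for $v\ge0$, we have $F(v)=\max_{z\in U_k}v^Tz$.

We call the model an *additive budget* if there are $\delta,\Gamma>0$ and a convex, increasing, piecewise linear $h\colon[0,\delta]\to\mathbb R_+$ with $h(0)=0$ such that

$$U_k=\Big\{z\in[0,\delta]^k:\ \sum_{i=1}^kh(z_i)\le\Gamma\Big\}\qquad\text{for all }k\ge m.\tag{6}$$

The model of Bertsimas and Sim is the case of a linear $h$.

**Theorem 5.3.** *Let $f=0$, and let $W$ be a finite set of rational patterns, not all zero. If the model is an additive budget, then $Q(n)=O(n)$. Otherwise, $Q(n)=\Omega(n^2)$.*

*Proof.* The first claim follows by the usual duality argument. For an additive budget,

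$$F(V)=\min_{\theta\ge0}\Big\{\Gamma\theta+\sum_{u\in V}\max_{0\le t\le\delta}\big(ut-\theta h(t)\big)\Big\}.$$

The minimum is attained at $\theta=0$ or at $\theta=u/\sigma$, where $u\in V$ and $\sigma$ is a slope of $h$. Each of the $O(n)$ candidates for $\theta$ gives one nominal problem.

For the second claim, Lemma 5.1 allows us to assume that $\nu(v)\le1$ for all $v$. We derive (6). Fix $k\ge m$, let $M:=k+m+1$, and call the last $m+1$ coordinates the *tail*. Every scenario has a zero in its tail.

Replace the tail by its sum $s$. This maps $U_M$ onto a full-dimensional, down-closed polytope

$$\tilde U=\{(z,s):z\in U_k,\ 0\le s\le R(z)\}\subseteq\mathbb R_+^{k+1},$$

where $R$ is concave and piecewise affine. Apart from the non-negativity constraints, each facet of $\tilde U$ has a non-negative normal. It is either *upper*, with normal $(a,1)$, or *vertical*, with normal $(a,0)$.

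*Step 1: every upper facet has $a_i\ge1$ for all $i$.* Suppose $a_i<1$. A scenario with $z_i>0$ is then improved by exchanging $z_i$ with a zero of its tail. So the facet would lie in $\{z_i=0\}$, which is impossible.

*Step 2: if an upper facet meets another upper or vertical facet in a ridge, then some $z_i$ is constant on this ridge.* The ridge has dimension $k-1$. It is exposed by the sum $(a,\theta)$ of the two rational normals, which is strictly positive by Step 1. Let $v:=(a,\theta,\dots,\theta)\in\mathbb Q^M$, and let $Z$ be its set of maximizing scenarios. Then $\operatorname{conv}Z$ maps onto the ridge.

A ridge lies in only two facets, so this one is not contained in the facet $\{s=0\}$. Hence some member of $Z$ has a non-zero tail, and this tail is not constant. As $Z$ is invariant under permutations of the tail, the directions of $\operatorname{aff}Z$ include all tail vectors with sum zero. These form the kernel of our map, which has dimension $m$.

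It follows that $\dim\operatorname{aff}Z=k-1+m=M-2$ and that all tail coordinates vary on $Z$. Since $\nu(v)\le1$, one of the first $k$ coordinates is constant.

*Step 3: $R$ is separable.* By Step 2, the affine pieces of $R$ are separated by finitely many hyperplanes of the form $\{z_j=c\}$. By continuity, crossing such a hyperplane changes only the $j$-th partial derivative.

Fix $i$, and consider the part of the interior of $U_k$ between two consecutive hyperplanes orthogonal to $e_i$. This set is convex, and a generic segment in it crosses only hyperplanes with $j\ne i$, one at a time. So $\partial_iR$ is constant on it.

Therefore $R$ is a sum of functions of the single coordinates. Let δ be the largest entry of a pattern. By symmetry,

$$R(z)=\Gamma-\sum_ih(z_i)\quad\text{on }U_k,\qquad\text{where }\Gamma:=R(0),\quad h(t):=R(0)-R(te_1).$$

The function $h$ is convex and piecewise linear on $[0,\delta]$, and increasing by Step 1. Neither $h$ nor Γ depends on $k$.

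*Step 4: there are no further constraints.* Let $E$ be a facet of $U_k$ that is not a non-negativity constraint. Suppose that $R$ does not vanish identically on $E$. Then the part of $\tilde U$ above $E$ is a vertical facet. It meets an upper facet in a ridge that projects onto a $(k-1)$-dimensional subset of $E$. By Step 2, some $z_i$ is constant on $E$, so $E$ is the facet $z_i=\delta$.

Thus every boundary point of $U_k$ has a coordinate equal to $0$ or δ, or satisfies $\sum_ih(z_i)=\Gamma$. Let $O$ denote the right-hand side of (6). By Step 3, $U_k\subseteq O$, and we have just shown that the boundary of $U_k$ lies in the boundary of $O$. Both sets are full-dimensional polytopes, so they are equal. □

## 6 Conclusions

For symmetric reserves with boundedly many magnitudes, the pinning number determines the exponent of the reduction to nominal problems up to an additive constant. For finite reserves depending on Γ and δ, it can be read off from the jumps between worst-case patterns, up to an additive 2. Among rational symmetric polytopes with a fixed maximum number of deviations, additive budgets are the only sets that retain the linear overhead of Bertsimas and Sim.

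Two limitations remain. First, we do not classify all polynomial cases when the number of magnitudes is unbounded, although Theorem 3.6, Lemma 5.1 and Theorem 5.3 still apply there. Second, the hard problem in Theorem 3.7 is built for the purpose. A particular nominal problem, such as shortest paths, may remain tractable for further reserves.
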